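\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\limp}{\Rightarrow}
\newcommand{\liff}{\Leftrightarrow}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Inv}{\mathrm{Inv}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\pr}[1]{\mathsf{#1}}

\title{Choice on Finite Dependent Types:\\
First-Order Proof Length Jumps Exactly at the Primes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dependently-typed higher-order logic (DHOL) was recently equipped with Hilbert's
choice operator and tested on problems about finite dependent types. We determine
how the power of choice depends on the size of these types in first-order logic
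with equality, cut and definitions. As in the erasure of DHOL, a type is a
definable partial equivalence relation. Tuples and quotients are allowed, and
choice is extensional. Let $m<n$. If there is no prime $p$ with $m<p\leq n$, then
choice on types with at most $n$ elements can be replaced by choice on types with
at most $m$ elements at polynomial cost. If there is such a prime, the cost
exceeds every fixed tower of exponentials, although both systems prove the same
sentences. The same criterion decides whether they express the same
choice-independent properties of finite structures. For other sets of permitted
sizes we give a sufficient and a necessary condition for polynomial simulation.
These agree whenever one of the two sets is an initial segment.
\end{abstract}

\section{Introduction}

Dependently-typed higher-order logic (DHOL), due to Rothgang et al.~\cite{RRB},
is automated by an erasure that turns each type into a simple type with a partial
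equivalence relation (PER). Ranalter, Brown and Kaliszyk~\cite{RBK} added
Hilbert's operator $\varepsilon$, with a strong and a weak typing rule, expecting
that provers will gain from having choice. Most of their test problems apply
$\varepsilon$ to the finite types $\pr{fin}\;N$. This suggests a question that
experiments cannot settle. Does a prover that can choose in small types gain
anything from being able to choose in larger ones?

In set theory the answer is classical. Tarski observed that choice for pairs
implies choice for four-element sets. Mostowski~\cite{Mos} gave a sufficient
group-theoretic condition and a necessary arithmetic condition for such
implications, and Gauntt~\cite{Gau} showed that the first is exact; see
also~\cite{Tru}. In first-order logic, however, all these forms of choice are
conservative. What can differ is the length of proofs, and the properties that
can be expressed independently of the choices made.

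The earlier work that we know on these two measures compares choice with its
absence. Pudl\'ak asked what it costs to eliminate a Skolem
function~\cite[Problem~22]{CK}. Avigad~\cite{Avi} proved a polynomial bound for
theories that code finite functions. Baaz et al.~\cite{BHW}, Komara~\cite{Kom},
and Baaz and Loli\'c~\cite{BL} obtained bounds when cuts are absent or
restricted. Otto~\cite{Ott} showed that $\varepsilon$ adds expressive power on
finite structures; see also Blass and Gurevich~\cite{BG}. To compare two forms of
choice, we need lower bounds against proofs that use choice themselves, with
arbitrary nesting and on arbitrary definable quotients.

\textit{Contributions:} We prove such lower bounds, together with matching
simulations. For extensional choice on first-order definable PERs, raising the
permitted size of a type from $n-1$ to $n$ gives a non-elementary speed-up if $n$
is prime, and at most a polynomial one otherwise. Choice-independent expressive
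power on finite structures increases at the same places. Unrestricted choice lies
above all finite levels in both senses. These results concern first-order
reasoning over PERs. We claim no lower bound for full DHOL, where one can
quantify over predicates on all fibres of a family at once.

The simulation is Mostowski's argument, carried out with PERs. The lower bounds
combine his abelian symmetry groups with a twisting construction in the style of
Cai, F\"urer and Immerman~\cite{CFI}. Interpreting proofs with few variables in
systems of partial structures is familiar from algebraic logic~\cite{HHM}, and
finite covers as obstructions to amalgamation appear in Hrushovski~\cite{Hru}.
Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:choice} introduces the
choice rules, states the theorems and proves the simulations.
Section~\ref{sec:problems} gives the separating problems and the lower bounds.

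\section{Preliminaries}\label{sec:pre}

We use classical first-order logic with equality and the primitives $\bot$,
$\limp$ and $\forall$. Proofs are written in a Hilbert calculus. It has a finite
complete set of propositional schemes, modus ponens, generalization, and the
schemes
\begin{gather*}
(\forall x.\theta)\limp\theta[x/t],\qquad
(\forall x.\theta\limp\psi)\limp(\theta\limp\forall x.\psi)
\quad\text{($x$ not free in $\theta$)},\\
t=t,\qquad t=u\limp\theta[x/t]\limp\theta[x/u],
\end{gather*}
where substituted terms must be free for $x$. The formulas in a proof are
unrestricted, so arbitrary cuts are included. The \emph{size} of a proof is its
number of symbol occurrences. Its \emph{width} is the number of distinct
variables in it, free or bound. The width is at most the size. We write
$[n]=\{1,\dots,n\}$, $\tow(0)=0$ and $\tow(h+1)=2^{\tow(h)}$.

\subsection{Erasure}

The erasure of~\cite{RRB} represents a type $A$ by a PER $A^*$ whose classes are
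the elements of $A$. Refinement types restrict this PER and quotient types
coarsen it~\cite{RR}. Accordingly, a \emph{type family} for us is a relation
$E(a;x,y)$, written $E_a(x,y)$. Here $a$ is a tuple of $\ell\geq0$ parameters,
and $x,y$ are tuples of a common length $k\geq1$.

The formula $\pr{Rep}(E_a;y_1,\dots,y_m)$ says that $E_a$ is symmetric and
transitive, that $E_a(y_i,y_j)$ holds exactly when $i=j$, and that every $x$ with
$E_a(x,x)$ is related to some $y_i$. We put
\[
\pr{Size}_m(E_a):=\exists y_1\dots y_m.\,\pr{Rep}(E_a;y_1,\dots,y_m).
\]
An equation between relations abbreviates their pointwise equivalence.

\subsection{Mostowski's Conditions}

A group acts \emph{without a fixed point} if no point is fixed by the whole
group. For a set $Z$ of positive integers and $n\geq1$, the two conditions
of~\cite{Mos} are as follows.
\begin{description}
\item[$D(Z,n)$:] Every $G\leq S_n$ without a fixed point in $[n]$ has a subgroup
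that admits an action on $[m]$ without a fixed point, for some $m\in Z$.
\item[$M(Z,n)$:] Whenever $n=p_1+\dots+p_s$ with primes $p_i$, not necessarily
distinct, some $m\in Z$ is a non-negative integer combination of the $p_i$.
\end{description}

\section{Choice}\label{sec:choice}

A \emph{declaration} introduces a fresh relation symbol together with axioms.
There are two kinds.
\begin{itemize}
\item A \emph{definition} introduces $R$ with the axiom
$\forall x.\,R(x)\liff\theta$. The formula $\theta$ uses earlier symbols, and its
free variables are in the tuple $x$.
\item A \emph{choice of size $m$} for an earlier symbol $E(a;x,y)$ introduces
$C(a;x)$ with the axioms
\begin{align}
&\forall a.\ \pr{Size}_m(E_a)\limp
  \exists y.\,E_a(y,y)\land\forall x.\,(C_a(x)\liff E_a(x,y)),\tag{ch}\\
&\forall a\,a'.\ E_a=E_{a'}\limp C_a=C_{a'}.\tag{ext}
\end{align}
\end{itemize}
In an \emph{unrestricted} choice, the premise of (ch) only says that $E_a$ is a
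non-empty PER.

A list of \emph{$Z$-declarations} consists of definitions and of choices with
sizes in $Z$. A \emph{$Z$-proof} is a proof from the axioms of such a list whose
conclusion contains no declared symbol. All these axioms count as lines of the
proof. Every structure can be expanded to satisfy a list of declarations, so for
every $Z$ the $Z$-provable sentences are just the valid ones.

The operators of~\cite{RBK}, on types with at most $n$ elements, correspond to
$Z=[n]$. The term $\varepsilon x{:}A.t$ selects a class of the restriction of
$A^*$ to $t$. Under the strong rule this PER has between $1$ and $n$ classes.
Under the weak rule it may be empty, and then a class of $A^*$ is selected.
Either case distinction is a definition. Conversely, $\varepsilon x{:}A.\top$
selects a class of $A^*$.

We say that $Z$ \emph{polynomially simulates} $Y$ if every $Y$-proof can be turned
into a $Z$-proof of the same sentence with a polynomial increase in size. We say
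that $Y$ has \emph{tower speed-up} over $Z$ if there are sentences $\theta_h$ with
$Y$-proofs of size polynomial in $h$ such that, for all large $h$, every
$Z$-proof of $\theta_h$ has width at least $\tow(h-1)$.

\begin{thm}\label{thm:main}
Let $Y$ and $Z$ be sets of positive integers, with $Y$ finite.
\begin{enumerate}
\item[(a)] If $D(Z,n)$ holds for all $n\in Y$, then $Z$ polynomially simulates
$Y$.
\item[(b)] If $M(Z,n)$ fails for some $n\in Y$, then $Y$ has tower speed-up over
$Z$.
\item[(c)] $Z$ polynomially simulates $[n]$ if every prime $p\leq n$ divides a
member of $Z$. Otherwise $[n]$ has tower speed-up over $Z$.
\item[(d)] $[m]$ polynomially simulates $Y$ if no member of $Y$ is a sum of
primes greater than $m$. Otherwise $Y$ has tower speed-up over $[m]$.
\item[(e)] Unrestricted choice has tower speed-up over the set of all finite
sizes.
\end{enumerate}
\end{thm}

Thus, for $m<n$, the set $[m]$ polynomially simulates $[n]$ exactly when no prime
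lies in $(m,n]$. For example, $[7]$ simulates $[10]$. The set $[2]$ simulates
$\{4\}$ but not $\{8\}$, since $8=3+5$. Each of $\{2\}$ and $\{3\}$ has tower
speed-up over the other.

A \emph{$Z$-sentence} is a list of $Z$-declarations followed by a sentence that
may use the declared symbols. It is \emph{invariant} if, in every finite
structure, all expansions satisfying the declarations give it the same truth
value. Let $\Inv(Z)$ be the collection of classes of finite structures defined by
invariant $Z$-sentences.

\begin{thm}\label{thm:inv}
We have $\Inv([n])\subseteq\Inv(Z)$ if and only if every prime $p\leq n$ divides
a member of $Z$. Moreover, some class defined by an invariant sentence with
unrestricted choice lies in no $\Inv(Z)$.
\end{thm}

\subsection{Simulation}

\begin{lem}\label{lem:sim}
Assume $D(Z,n)$. A choice of size $n$ for $E$ can be replaced by $Z$-declarations
from which its two axioms are derivable. For fixed $Z$ and $n$, the declarations
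and derivations have size polynomial in the arity of $E$.
\end{lem}

\begin{proof}
For $n=1$, define $C_a(x)$ as $E_a(x,x)$. Let $n\geq2$. Let $\mathcal H$ be the
set of subgroups of $S_n$ that admit an action without a fixed point on some
$[m]$ with $m\in Z$. For each $H\in\mathcal H$ fix one such action $\rho_H$, on
$[m_H]$.

All relations defined below are empty unless $\pr{Size}_n(E_a)$ holds, so assume
that it does. An \emph{enumeration} is a bijection $e$ from $[n]$ to the classes
of $E_a$. It is represented by $n$ representatives. A number $j\in[m_H]$ is
represented by any $z_0,\dots,z_{m_H}$ in the domain of $E_a$ such that $z_j$ is
the only one of $z_1,\dots,z_{m_H}$ related to $z_0$. Since $n\geq2$, every $j$ is
represented.

For $H\in\mathcal H$, define a PER $F^H_{a,e}$ on the representations of pairs
$(eh,j)$ with $h\in H$ and $j\in[m_H]$. It relates $(eh,j)$ to $(eh',j')$ exactly
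when
\[
\rho_H(h)\,j=\rho_H(h')\,j'.
\]
It has $m_H$ classes, represented by the pairs $(e,j)$. As a relation, it depends
only on $E_a$ and the coset $eH$. Declare a choice of size $m_H$ for $F^H$, and
let $c_H(e)$ be the $j$ for which $(e,j)$ is in the chosen class. By (ext),
$c_H(e)$ depends only on $E_a$ and $e$, and
\begin{equation}\label{eq:equiv}
c_H(e)=\rho_H(h)\,c_H(eh)\qquad\text{for all }h\in H.
\end{equation}

The \emph{profile} of $e$ is the function $P_e(H,\sigma)=c_H(e\sigma)$ on
$\mathcal H\times S_n$. Fix an order on the finitely many possible profiles, and
let $P$ be the least one that occurs. Put
\[
G=\{\gamma\in S_n: P(H,\gamma\sigma)=P(H,\sigma)\text{ for all }H,\sigma\}.
\]
This is a subgroup. If $P_e=P$, then the enumerations with profile $P$ are exactly
those in $eG$. If $G$ contained some $H\in\mathcal H$, we would have
$c_H(eh)=c_H(e)$ for all $h\in H$. By~\eqref{eq:equiv}, $c_H(e)$ would be a fixed
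point of $\rho_H$. Hence $D(Z,n)$ implies that $G$ has a fixed point in $[n]$.
Let $j$ be the least one. The class $e(j)$ is the same for all $e$ with profile
$P$, and we define $C_a$ to be this class. It depends only on $E_a$, so (ch) and
(ext) hold.

These definitions are finite case distinctions, and so are first-order. Regard
parameter tuples and $k$-tuples as two sorts. The declarations and the two
conclusions then become fixed sentences, independent of $\ell$ and $k$, and our
argument holds in every structure for them. By completeness there is one fixed
derivation. Replacing its variables by tuples, and its quantifier steps by blocks
of steps, gives size polynomial in $\ell+k$.
\end{proof}

Applying Lemma~\ref{lem:sim} to each choice in a proof gives
Theorem~\ref{thm:main}(a). The symbols $C$ are kept, so the rest of the proof is
unchanged and nesting causes no further growth.

\subsection{Classification}\label{ss:class}

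We derive (c) and (d) from (a) and (b). Parts (b) and (e) are proved in
Section~\ref{sec:problems}.

For (c), suppose that every prime $p\leq n$ divides a member of $Z$, and let
$n'\leq n$. A group $G\leq S_{n'}$ without a fixed point is non-trivial, so it has
a subgroup of prime order $p\leq n$. This subgroup acts without a fixed point on
a set of any size divisible by $p$. Hence $D(Z,n')$ holds. If instead a prime
$p\leq n$ divides no member of $Z$, then $M(Z,p)$ fails.

For (d), if $n$ is a sum of primes greater than $m$, then $M([m],n)$ fails.
Suppose that $n$ is not such a sum, and let $G\leq S_n$ have no fixed point. Its
orbit sizes exceed $1$, divide $|G|$ and add up to $n$. So $|G|$ has a prime
factor $p\leq m$. A subgroup of order $p$ acts on $[p]$ without a fixed point,
and $D([m],n)$ follows.

The first argument and Lemma~\ref{lem:sim} also give the ``if'' direction of
Theorem~\ref{thm:inv}. Indeed, every expansion that satisfies the new declarations
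satisfies the old ones.

\section{Separating Problems and Results}\label{sec:problems}

Fix primes $p_1,\dots,p_s$ with sum $n$. Our problems describe $s$ constraint
systems. Their unknowns are called \emph{faces}. There are also \emph{edges}, and
over each edge lies a finite type, its \emph{fibre}. A face receives a value once
elements of four fibres are given. Values obtained in this way satisfy the
constraints, yet no coded assignment does.

The variables $e,f,t,u,v,w,z$ are relativized to a unary predicate whose members
are called \emph{indices}. Among the indices there are predicates $\pr{Edge}_i$
and $\pr{Face}_i$ for $i\in[s]$, and a predicate for \emph{values}. The fibre of an
edge $e$ is $\{x:\pr{In}(e,x)\}$. We write $x\approx y$ if $x$ and $y$ lie in the
fibre of a common edge. An index $z$ \emph{codes} the set of pairs $(f,v)$ with
$\pr{At}(z,f,v)$. The tuples $\vec x,\vec y$ have length four. Let $\Psi$ be the
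conjunction of the following first-order statements.
\begin{enumerate}
\item[(A1)] The sets $\pr{Edge}_i$ are disjoint, and distinct edges have disjoint
fibres. Each fibre over $\pr{Edge}_i$ has exactly $p_i$ elements.
\item[(A2)] If $\pr{Val}(f,\vec x,v)$, then $f$ is a face, $v$ is a value and each
$x_j$ lies in a fibre. If moreover $x_j\approx y_j$ for all $j$, then
$\pr{Val}(f,\vec y,w)$ for some $w$.
\item[(A3)] For each $f\in\pr{Face}_i$ there are $v$ and elements $\vec x$ of
fibres over $\pr{Edge}_i$ with $\pr{Val}(f,\vec x,v)$.
\item[(A4)] The empty set has a code. If a set has a code, then so does the result
of adding a pair of a face and a value.
\end{enumerate}
The sentence $\Phi_h$ is the conjunction of $\Psi$ and the following statements.
Here $\pr{Bad}$ is a relation of arity twelve, and $0,d_0,\dots,d_h$ are constants
asserted to be indices.
\begin{enumerate}
\item[(A5)] Suppose that $\pr{Val}(f_j,\vec x_j,v_j)$ for $j\in[6]$, and that any
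two of the 24 entries of the $\vec x_j$ that share a fibre are equal. Then
$\lnot\pr{Bad}(f_1,v_1,\dots,f_6,v_6)$.
\item[(A6)] For each $i$, a coded set that contains a pair $(f,v)$ for every
$f\in\pr{Face}_i$ contains six pairs satisfying $\pr{Bad}$.
\item[(A7)] The relation $<$ linearly orders the indices, with least element $0$.
Every index $t$ has an immediate successor, abbreviated $t^+$. The relation
$\pr{Exp}(t,u,v)$ holds for at most one $v$ given $t$ and $u$, and
\[
\pr{Exp}(0,u,u^+),\qquad
\pr{Exp}(t,u,v)\land\pr{Exp}(t,v,w)\limp\pr{Exp}(t^+,u,w).
\]
\item[(A8)] We have $d_0=0$ and $\pr{Exp}(d_j,0,d_{j+1})$ for $j<h$. All edges and
faces are below $d_h$.
\end{enumerate}
The intended reading of $\pr{Exp}(t,u,v)$ is $v=u+2^t$. The sentences
$\Psi^\infty$ and $\Phi_h^\infty$ are obtained by taking $s=1$ and replacing
``exactly $p_1$ elements'' by ``at least one element''. They mention no prime.

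\subsection{Short Proofs}

\begin{lem}\label{lem:short}
The sentence $\lnot\Phi_h$ has an $\{n\}$-proof of size polynomial in $h$. The
sentence $\lnot\Phi_h^\infty$ has such a proof with unrestricted choice.
\end{lem}

\begin{proof}
Assume $\Phi_h$. We first obtain induction up to $d_h$ by the standard technique
of shortening cuts, due to Gentzen and Solovay (see~\cite{Pud}). Call a predicate
\emph{inductive} if it holds of $0$ and is preserved by successor. Given $J_0$,
possibly with parameters, define
\[
J_{j+1}(t)\liff\forall u.\,J_j(u)\limp\exists v.\,\pr{Exp}(t,u,v)\land J_j(v).
\]
If $J_j$ is inductive, then so is $J_{j+1}$, by (A7). In that case
$J_{j+1}(d_i)$ implies $J_j(d_{i+1})$, by taking $u=0$. So if $J_0$ is inductive, we
obtain $J_h(d_0),J_{h-1}(d_1),\dots,J_0(d_h)$ in turn. This takes $O(h)$ instances
of fixed derivations. Applying it to ``if $P$ holds somewhere below $t$, then $P$
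has a least element'' gives the least number principle below $d_h$. By $s$
applications we get the same principle for $s$-tuples in lexicographic order.

Define $E(e_1,\dots,e_s;x,y)$ as $x=y\land\bigvee_i\pr{In}(e_i,x)$. Consider the
tuples in $\pr{Edge}_1\times\dots\times\pr{Edge}_s$. For each of them $E$ has $n$
singleton classes, so a choice of size $n$ assigns one element to each tuple.
Call $x$ \emph{selected} if it is chosen for some tuple, and no element of its
fibre is chosen for a lexicographically smaller tuple.

A fibre contains at most one selected element. By the least number principle, it
contains one whenever it contains a chosen element. If for every $i$ some
$e_i\in\pr{Edge}_i$ had no selected element, the element chosen for
$(e_1,\dots,e_s)$ would give a contradiction. So there is an $i$ such that every
fibre over $\pr{Edge}_i$ has a selected element.

Call $(f,v)$ \emph{good} if $\pr{Val}(f,\vec x,v)$ holds for some selected
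$\vec x$. By (A2) and (A3), each $f\in\pr{Face}_i$ occurs in a good pair. Let
$J_0(t)$ say that some coded set consists of good pairs and contains a pair for
every $f\in\pr{Face}_i$ below $t$. This is inductive by (A4), so $J_0(d_h)$ holds.
Now (A6) yields six good pairs satisfying $\pr{Bad}$, contrary to (A5).

Apart from a fixed number of inductions, this argument does not depend on $h$.
The same argument, with unrestricted choice, refutes $\Phi_h^\infty$.
\end{proof}

The proof makes a single choice declaration and uses neither quotients nor (ext).

\subsection{Local Truth}

Since $\Phi_h$ has no model, we interpret it in a system of structures that fit
together as long as few elements are inspected at once.

Let $N\geq3$. Let $K$ be the disjoint union of $s$ copies $K_1,\dots,K_s$ of the
cubical torus with vertex set $(\ZZ/N)^3$. A cell of $K_i$ is a pair $(\nu,J)$ of a
vertex $\nu$ and a set $J\subseteq[3]$ of directions. It is an edge, a face or a
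cube if $|J|$ is $1$, $2$ or $3$. For each $j\in J$ it \emph{crosses the slab}
$(i,j,\nu_j)$. Cochains take their values in $\ZZ/p_i$ on $K_i$, and $\delta$ is the
cellular coboundary.

For a set $D$ of slabs, let $K_D$ be the subcomplex of cells that cross only slabs
in $D$. If $|D|<N$, then in each torus $K_D$ is a product of three disjoint unions
of paths. Its components are contractible. Hence
\begin{equation}\label{eq:acyclic}
\text{if $|D|<N$, every cocycle of positive degree on $K_D$ is a coboundary.}
\end{equation}
Fix a 3-cochain $\omega$. A 2-cochain $b$ on $K$ is \emph{correct on $D$} if
$\delta b=\omega$ on $K_D$.

\begin{lem}\label{lem:ext}
Let $D\subseteq D'$ and $|D'|<N$.
\begin{enumerate}
\item[(a)] If $b$ and $b'$ are correct on $D'$, then $b'=b-\delta g$ on $K_{D'}$ for
some 1-cochain $g$. If $b=b'$ on $K_D$, then $g$ can be taken to vanish on $K_D$.
\item[(b)] If $b$ is correct on $D$, then some $b'$ that is correct on $D'$ agrees
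with $b$ on $K_D$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The difference $b-b'$ is a cocycle on $K_{D'}$, so~\eqref{eq:acyclic} gives
$g$. If $b=b'$ on $K_D$, then $g$ is a cocycle on $K_D$. Hence $g=\delta\varphi$ on
$K_D$ for a 0-cochain $\varphi$, and we replace $g$ by $g-\delta\varphi$.

(b) Every 3-cochain is a cocycle, so by~\eqref{eq:acyclic} some $b''$ is correct on
$D'$. By (a), $b=b''-\delta g$ on $K_D$ for some $g$. Take $b'=b''-\delta g$.
\end{proof}

Fix an initial segment $I$ of $\mathbb N$ containing $0$, and let
\[
U=I\sqcup\{(e,\lambda): i\in[s],\ e\text{ an edge of }K_i,\ \lambda\in\ZZ/p_i\}.
\]
A 1-cochain $g$ acts on $U$ by fixing $I$ and sending $(e,\lambda)$ to
$(e,\lambda+g(e))$. The \emph{support} of a tuple $\bar u$ is the set of slabs
crossed by the edges of its entries outside $I$. Each entry contributes at most
one slab, and the action preserves supports.

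A \emph{configuration} is a pair $(b,\bar u)$, where $\bar u$ has length less than
$N$ and $b$ is correct on $\supp(\bar u)$. Two configurations $(b,\bar u)$ and
$(b',\bar u')$ have the same \emph{pattern} if, for some 1-cochain $g$,
\[
\bar u'=g\bar u\qquad\text{and}\qquad b'=b-\delta g\text{ on }K_{\supp(\bar u)}.
\]
This is an equivalence relation. A \emph{local relation} of arity $r$ assigns a
truth value to each configuration of length $r$, depending only on its pattern.
Equality is local, as is every relation on $I$.

Interpret relation symbols by local relations and constants by elements of $I$.
We define the truth of a formula with fewer than $N$ variables at a configuration
$(b,\bar u)$, where $\bar u$ gives values to the free variables. Atoms and
connectives are read as usual, restricting $\bar u$ as needed. For the
quantifier, let $D$ be the support of the values of the free variables of
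$\forall x.\theta$.
\begin{quote}
$\forall x.\theta$ is true at $(b,\bar u)$ if $\theta$ is true at $(b',\bar u\,u)$
for every value $u\in U$ of $x$ and every $b'$ that is correct on $D\cup\supp(u)$
and agrees with $b$ on $K_D$.
\end{quote}
A formula is \emph{locally valid} if it is true at every configuration.

\begin{lem}\label{lem:sound}
\begin{enumerate}
\item[(a)] Truth depends only on the pattern of the configuration.
\item[(b)] The quantifier clause has the same meaning if $D$ is replaced by any
$D'\supseteq D$ with $|D'|\leq N-2$ on which $b$ is correct.
\item[(c)] If $\delta b=\omega$ on all of $K$, then truth at $b$ is ordinary truth in
the structure $U_b$ obtained by evaluating all local relations at $b$.
\item[(d)] A formula with a proof of width less than $N$ from locally valid
sentences is locally valid.
\end{enumerate}
\end{lem}

\begin{proof}
(a) We use induction on the formula. In the quantifier case, if $g$ relates two
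configurations, then $(b',u)\mapsto(b'-\delta g,gu)$ is a bijection between the
pairs over which their quantifier clauses range.

(b) A counterexample for $D'$ is one for $D$. Conversely, let $(b_0,u)$ be a
counterexample for $D$, and put $D''=D'\cup\supp(u)$. By Lemma~\ref{lem:ext}(b)
there are $b'$ and $b''$, both correct on $D''$, such that $b'=b$ on $K_{D'}$ and
$b''=b_0$ on $K_{D\cup\supp(u)}$. They agree on $K_D$. So Lemma~\ref{lem:ext}(a)
gives $b'=b''-\delta g$ on $K_{D''}$ with $g=0$ on $K_D$. Then $g$ fixes $\bar u$,
and by (a) the pair $(b',gu)$ is a counterexample for $D'$.

(c) In the preceding argument we can now take $b'=b$. So quantifiers range over
$U$ with $b$ held fixed.

(d) By induction, $\theta[x/t]$ has the truth value of $\theta$ with $x$ assigned
the value of $t$. In the quantifier step, the values of the free variables have
the same support on both sides. This validates the instantiation and equality
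schemes. The propositional schemes and generalization are immediate. For modus
ponens, assign $0\in I$ to the variables that are not free in the conclusion.

For the remaining scheme, suppose that $\theta$ is true and $\forall x.\psi$ is
false at a configuration, where $x$ is not free in $\theta$. Let $D'$ be the
support of the values of all their free variables. By (b) there is a
counterexample $(b',u)$ to $\psi$ with $b'=b$ on $K_{D'}$. By (a), $\theta$ is still
true there. So $\forall x.\theta\limp\psi$ is false at the given configuration.
\end{proof}

\subsection{Interpreting Choice}

The next lemma is the main step. It applies to every local PER, including those
defined from earlier choices.

\begin{lem}\label{lem:choice}
There is an absolute constant $\kappa\geq1$ with the following property. Suppose
that $m\geq1$ is not a non-negative integer combination of $p_1,\dots,p_s$. Let
$E(a;x,y)$ be a local relation with $|a|=\ell$ and $|x|=|y|=k$, and let
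$\kappa(\ell+mk)<N$. Then some local relation $C$ makes the axioms (ch) and (ext)
for size $m$ locally valid.
\end{lem}

\begin{proof}
All formulas and derivations below use a bounded number of tuples of variables,
each of length at most $\ell+mk$. We take $\kappa$ large enough that
Lemma~\ref{lem:sound} applies to them. Write $a\sim a'$ for the formula
$E_a=E_{a'}$. By Lemma~\ref{lem:sound}(d), the laws of an equivalence relation are
locally valid for $\sim$.

\emph{A fixed class for each pattern.} Let $\tau$ be a pattern of parameter tuples
at which $\pr{Size}_m(E_a)$ is true. Taking witnesses, we obtain a configuration
$(b,a_0,y_1,\dots,y_m)$ at which $\pr{Rep}$ is true, where $(b,a_0)$ has pattern
$\tau$. Let $D$ be its support. On the tuples supported in $D$, the relation
$E_{a_0}$ evaluated at $b$ is an ordinary PER with exactly $m$ classes.

A coboundary $g=\delta\varphi$ satisfies $\delta g=0$. It therefore preserves every
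local relation evaluated at $b$ on tuples supported in $D$. It follows that
\[
H=\{g:\ g\text{ is the coboundary of a 0-cochain, and }
a_0\sim ga_0\text{ is true at }b\}
\]
is a group. For $g\in H$ and $x,y$ supported in $D$ we have, at $b$,
\[
E_{a_0}(x,y)\iff E_{ga_0}(gx,gy)\iff E_{a_0}(gx,gy).
\]
So $H$ permutes the $m$ classes. All prime factors of $|H|$ are among the $p_i$, so
the size of every non-trivial orbit is a multiple of some $p_i$. By the
hypothesis on $m$, some class is fixed by $H$. Choose $y_0$ in such a class, and
let $\sigma(\tau)$ be the pattern of $(b,a_0,y_0)$.

\emph{Two auxiliary relations.} Let $\pr{Pick}(a,y)$ be true exactly at the patterns
$\sigma(\tau)$. Well-order the patterns of parameter tuples, and let $a\preceq a'$
compare the patterns of $a$ and $a'$. Both relations are local. Put
\[
\pr{Min}(a,a'):=a\sim a'\land\forall a''.\,(a\sim a''\limp a'\preceq a'').
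\]
We claim that the following are locally valid:
\begin{gather}
\pr{Size}_m(E_a)\limp\exists y.\,\pr{Pick}(a,y)\land E_a(y,y),\label{eq:p1}\\
\exists a'.\,\pr{Min}(a,a'),\label{eq:p2}\\
a\sim a'\land a\preceq a'\land a'\preceq a\land
\pr{Pick}(a,y)\land\pr{Pick}(a',y')\limp E_a(y,y').\label{eq:p3}
\end{gather}
Formula~\eqref{eq:p1} holds at the configuration chosen for each $\tau$, and hence
everywhere.

For~\eqref{eq:p2}, fix $(b,a)$. Consider all configurations $(b',a,a')$ that
satisfy $a\sim a'$ and have $b'=b$ on $K_{\supp(a)}$. There is one, with $a'=a$.
Take one in which the pattern of $a'$ is least. Any further extension by a tuple
$a''\sim a$ restricts to another configuration of this kind. So $a'\preceq a''$
holds there.

For~\eqref{eq:p3}, take a configuration satisfying the premise. Then $a$ and $a'$
have the same pattern $\tau$. So $(a,y)$ and $(a',y')$ both have pattern
$\sigma(\tau)$, and both have support $D_0=\supp(a_0,y_0)$. After applying a
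1-cochain to the whole configuration, we may assume that it is
$(b,a_0,y_0,a',y')$, with the data chosen for $\tau$. Now $(a',y')=g(a_0,y_0)$ for
some $g$ with $\delta g=0$ on $K_{D_0}$. By~\eqref{eq:acyclic}, $g$ agrees on
$K_{D_0}$ with a coboundary, so we may take $g$ to be a coboundary. Since
$a_0\sim a'$, we have $g\in H$. Thus $g$ fixes the class of $y_0$, which gives
$E_{a_0}(y_0,y')$.

\emph{The choice.} Define the local relation $C$ by
\[
C_a(x):=\exists a'\,y.\ \pr{Min}(a,a')\land\pr{Pick}(a',y)\land E_a(x,y).
\]
By Lemma~\ref{lem:sound}(d), it suffices to derive the two axioms
from~\eqref{eq:p1}--\eqref{eq:p3} in first-order logic. The parameter $a$ enters
the definition only through $E_a$, which gives (ext).

For (ch), assume $\pr{Size}_m(E_a)$. Take $a'$ by~\eqref{eq:p2}. Since
$E_{a'}=E_a$, formula~\eqref{eq:p1} gives $y$ with $\pr{Pick}(a',y)$ and $E_a(y,y)$.
The class of $y$ is contained in $C_a$. If $\pr{Min}(a,a'')$ and
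$\pr{Pick}(a'',y')$, then $a'\sim a''$ and $a'\preceq a''\preceq a'$.
So~\eqref{eq:p3} puts $y'$ in the class of $y$. Hence $C_a$ is exactly this class.
\end{proof}

\subsection{Results}

We now interpret the symbols of $\Psi$. Number the edges of $K$ injectively by
elements of $I$ below $3sN^3$, and do the same for the faces. The indices are the
elements of $I$, and the values are the numbers below $\max_i p_i$. The predicates
$\pr{Edge}_i$ and $\pr{Face}_i$ hold of the edges and faces of $K_i$. The fibre of
$e$ consists of the pairs $(e,\lambda)$. Take $I$ large enough that $\pr{At}$ can be
chosen to code exactly the sets of face--value pairs.

Suppose that a face $f$ of $K_i$ has the oriented boundary $\sum_{j=1}^4\pm e_j$,
listed in a fixed order. We let $\pr{Val}(f,\vec x,v)$ be true at $b$ if
$x_j=(e_j,\lambda_j)$ for all $j$, $0\leq v<p_i$, and
\[
v\equiv b(f)+\sum_{j=1}^4\pm\lambda_j\pmod{p_i}.
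\]
Otherwise it is false. The face $f$ lies in $K_{\supp(\vec x)}$, and the right-hand
side is unchanged under $(b,\vec x)\mapsto(b-\delta g,g\vec x)$. So $\pr{Val}$ is
local. The other relations are local and independent of $b$. By
Lemma~\ref{lem:ext}(b), a formula built only from these other relations has its
ordinary truth value in $U$.

For large $N$, the sentence $\Psi$ is therefore locally valid. Axioms (A1) and (A4)
hold in $U$, and (A2) holds by the definition of $\pr{Val}$. For (A3), take any
elements over the boundary edges and extend $b$ by Lemma~\ref{lem:ext}(b).

\subsubsection{Proof of the speed-ups}

Suppose that $M(Z,n)$ fails, as witnessed by $n=p_1+\dots+p_s$. Let $h$ be large,
and put
\[
N=\bigl\lfloor(\tow(h)/(3s))^{1/3}\bigr\rfloor,\qquad I=\mathbb N.
\]
Give $<$, $0$ and $\pr{Exp}$ their intended meanings and let $d_j=\tow(j)$. Then (A7)
and (A8) hold.

Let $\omega$ be $1$ on one cube of each torus and $0$ elsewhere. Let
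$\pr{Bad}(f_1,v_1,\dots,f_6,v_6)$ hold if some cube $Q$ of some $K_i$ has the oriented
boundary $\sum_j\pm f_j$ and
\[
\sum_j\pm v_j\not\equiv\omega(Q)\pmod{p_i}.
\]
The values of a coboundary on all the cubes of a torus add up to $0$, while those
of $\omega$ add up to $1$. So every assignment of values to the faces of $K_i$
violates some cube, and (A6) holds.

For (A5), take a configuration satisfying its premise in which $f_1,\dots,f_6$
bound a cube $Q$. The 24 entries give exactly one element $(e,\lambda(e))$ over each
edge of $Q$. The three slabs crossed by $Q$ lie in their support, so
$\delta b(Q)=\omega(Q)$. Therefore
\[
\sum_j\pm v_j\equiv\delta(b+\delta\lambda)(Q)=\omega(Q),
\]
and $\pr{Bad}$ is false. Thus $\Phi_h$ is locally valid.

Suppose that $\lnot\Phi_h$ has a $Z$-proof of width $W$ with $\kappa W<N$. Replace
all terms headed by function symbols foreign to $\Phi_h$ by $0$; the result is
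still a proof. Interpret foreign undeclared relation symbols as empty. Now
interpret the declared symbols in order. A definition gives a local relation by
Lemma~\ref{lem:sound}(a). The axioms of a choice contain at least $\ell+mk$ distinct
variables, and its size $m$ is not a combination of the $p_i$. So
Lemma~\ref{lem:choice} interprets it.

All axioms of the declarations are now locally valid. By
Lemma~\ref{lem:sound}(d), so is $\lnot\Phi_h$, which is a contradiction. Hence
$W\geq N/\kappa\geq\tow(h-1)$ for large $h$. With Lemma~\ref{lem:short}, this proves
Theorem~\ref{thm:main}(b).

For (e), interpret $\Phi_h^\infty$ in the same way, with $s=1$ and a prime $p_1>N$.
In a proof with $\kappa W<N$, every choice has size $m\leq W<p_1$. So
Lemma~\ref{lem:choice} again applies, and the same bound follows. \qed

\subsubsection{Proof of the separations on finite structures}

It remains to prove the separations in Theorem~\ref{thm:inv}. Let $p$ be a prime
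that divides no member of $Z$. We give a class in $\Inv(\{p\})$ that is not in
$\Inv(Z)$. Take $s=1$ and $p_1=p$. Extend $\Psi$ by a unary predicate $\pr{Acc}$ and
the following first-order axiom.
\begin{enumerate}
\item[(A9)] Let $x\approx x'$ and $\pr{Acc}(z)$, and let $z'$ code a set containing a
pair for every face. Suppose that for each $(f,v')$ in that set there are $v$ and
$\vec y$ with
\[
\pr{At}(z,f,v),\qquad\pr{Val}(f,\vec y,v),\qquad\pr{Val}(f,\vec y\,',v'),
\]
where $y_j\approx x$ implies $y_j=x$, and $\vec y\,'$ results from $\vec y$ by
replacing $x$ with $x'$. Then $\pr{Acc}(z')$.
\end{enumerate}

In a finite model of $\Psi$ and (A9), a \emph{section} $S$ consists of one element
from each fibre. Let $\Gamma(S)$ be the set of pairs $(f,v)$ such that
$\pr{Val}(f,\vec y,v)$ for some $\vec y$ in $S$. By (A2)--(A4), it has a code and
contains a pair for every face. Call $S$ \emph{accepted} if some code of $\Gamma(S)$
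satisfies $\pr{Acc}$.

Suppose that $S$ is accepted and that $S'$ arises from it by replacing $x$ with
$x'$. Take a witness $\vec y\,'$ for a pair $(f,v')\in\Gamma(S')$, and replace $x'$ in
it by $x$. By (A2), this gives a witness $\vec y$ for a pair $(f,v)\in\Gamma(S)$. So
(A9) shows that $S'$ is accepted. Any two sections are connected by finitely many
such changes, so either all sections are accepted or none is.

One choice of size $p$ defines a section. Hence the $\{p\}$-sentence
\[
\text{``$\Psi$, (A9), and the chosen section is accepted''}
\]
is invariant on all finite structures. Let $\mathcal C$ be the class it defines.

Use the interpretation of $\Psi$ above, with $\omega=0$ and $I$ finite. Let
$\pr{Acc}(z)$ hold if $z$ codes the graph of a 2-cochain that is a coboundary. Every
2-cocycle $b$ gives a finite structure $U_b$, which satisfies $\Psi$. It also
satisfies (A9). Indeed, if $z$ codes $\beta$, the premises of (A9) force $z'$ to code
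$\beta+\delta g$, where $g$ is the 1-cochain on a single edge that moves $x$ to $x'$.

A section of $U_b$ is a 1-cochain $\lambda$, and $\Gamma(\lambda)$ is the graph of
$b+\delta\lambda$. So $U_b\in\mathcal C$ exactly when $b$ is a coboundary. Let $b_0=0$.
Let $b_1$ be $1$ on the faces $(\nu,\{1,2\})$ with $\nu_1=\nu_2=0$, and $0$ elsewhere.
Then $b_1$ is a cocycle. Its sum over the two-dimensional torus $\nu_3=0$ is $1$, so
it is not a coboundary. Thus $U_{b_0}\in\mathcal C$ and $U_{b_1}\notin\mathcal C$.

Given any $Z$-sentence, take $N$ large and interpret its declarations by local
relations as before. By Lemma~\ref{lem:sound}(c), this yields ordinary expansions
of $U_{b_0}$ and $U_{b_1}$ that satisfy the declarations. All configurations with the
empty tuple have the same pattern. So by Lemma~\ref{lem:sound}(a), the sentence has
the same truth value in both expansions. It therefore does not define
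$\mathcal C$.

Finally, use $\Psi^\infty$ and unrestricted choice to define $\mathcal C$. This class
does not depend on $p$. Given a sentence with choices of finite sizes, take $p$
larger than all these sizes and repeat the argument. \qed

\section{Conclusion}

For first-order reasoning with extensional choice on PERs, we have classified
choice by the maximal size of the types involved. Each prime size gives a
non-elementary gain in proof length and a strict gain in choice-independent
expressive power. A composite size gives at most a polynomial gain in the first
and none in the second. The strong and the weak typing rule lead to the same
levels.

The classification is complete when either system permits an initial segment of
sizes. For two arbitrary sets of sizes it is not, because Mostowski's conditions
differ. For example, $M(\{3,5,13\},15)$ holds. The condition $D(\{3,5,13\},15)$
fails, as witnessed by the affine group of the field with eight elements acting
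on $8+7$ points. We do not know the cost of eliminating choice of size $15$ in this
case.

\end{document}
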